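# Nonbacktracking centrality for temporal networks with one node-level solve per time frame

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider weighted directed networks with $n$ nodes, $N$ time frames and $m$ time-stamped edges. Noferini, Vrontos and Wood expressed their nonbacktracking Katz centrality through a block matrix of order $Nn$. We replace this matrix by a product formula, valid on the whole disc of convergence. It requires one linear system of order at most $2n$ per frame and $O(n+m)$ further arithmetic operations. For all but finitely many parameters in the disc, we also compute the nonbacktracking communicability matrix in $O(Nn^{2.686})$ operations. If the exponent of matrix multiplication is $2$, this bound becomes $Nn^{2+o(1)}\min\{N,\sqrt n\}$, matching a lower bound that we derive from the hyperclique hypothesis. Finally, we update the centrality in $O(n^3)$ operations when a frame is appended. For $N\ge n$ this is optimal among straight-line programs, even with unlimited preprocessing.

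**Keywords.** temporal network, Katz centrality, nonbacktracking walk, product formula, arithmetic complexity

## 1. Introduction

Many networks are observed as a sequence of time frames, and their nodes can be ranked by counting the walks that respect the order of the frames. For Katz centrality [9] this count is a product of resolvents, one for each frame [8]. Its cost is therefore linear in the number of frames, and a new frame can be absorbed without revisiting the old ones.

*Nonbacktracking Katz centrality* discards the walks that contain a pattern $iji$ [7]. Multiplying the static formulas now gives a wrong answer, because a walk may cross an edge in one frame and return in a later one. Arrigo, Higham, Noferini and Wood [2, 3] obtained the correct count from a block matrix indexed by time-stamped edges. For dense networks, the most efficient exact formula known to us is the node-level one of Noferini, Vrontos and Wood [12, Theorem 3.11]. Its matrix has $\Theta(N^2n^2)$ entries, and direct evaluation takes $O(N^3n^2+Nn^3)$ operations. It is also stated only for $t$ below a bound $t_0$ that can be arbitrarily smaller than the radius of convergence.

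Our main result, Theorem 3.2, removes both limitations. Throughout the disc of convergence, it computes the centrality with one node-level linear system per frame and an overhead proportional to the size of the input. We then show how far this method can be pushed.

- The formula is a product of linear maps on a space of dimension $n^2+1$. No product formula valid for all networks, loops allowed, has smaller dimension (Proposition 3.4).
- Except at finitely many parameters, the walks between all pairs of nodes can be counted in $O(Nn^{2.686})$ operations (Theorem 3.7). Under the hyperclique hypothesis, and for $N$ a fixed power of $n$, this task needs time $Nn^{2-o(1)}\min\{N,\sqrt n\}$ (Theorem 3.8).
- Appending a frame costs $O(n^3)$ operations, whatever the value of $N$. For almost every dense directed network with $N\ge n$, no straight-line program does asymptotically better (Theorems 3.9 and 3.10).

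Several ingredients are known. Our starting recursion amounts to block back substitution in the edge-level system of [2, 3]. Eliminating pairs of opposite edges is the usual step behind weighted Ihara–Bass formulas [3, 11, 15]. Chronological passes for temporal walks without the nonbacktracking constraint appear in [13]. Two of our lower bounds use standard methods, namely Hankel rank [6] and transcendence degree [5, Chapter 5]. For recent work on edge-based Katz indices of temporal multiplex networks, see [4].

Section 2 fixes the notation. Section 3 contains the results, and Section 4 gives examples and compares costs. The two longer lower-bound proofs are in Appendix A.

## 2. Background

### 2.1. Time-evolving networks and centrality measures

**Definition 2.1 (Time-evolving network).** A time-evolving network is a sequence $(A_1,\dots,A_N)$ of nonnegative $n\times n$ matrices. Frame $s$ has edge set $E_s=\{(i,j):A_s(i,j)>0\}$, and loops are allowed. We write $m_s=|E_s|$ and $m=\sum_s m_s$. The number of nodes incident to $E_s$ is $n_s$.

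**Definition 2.2 (Walk).** A walk of length $k\ge1$ consists of nodes $i_0,\dots,i_k$ and frames $s_1\le\dots\le s_k$ with $(i_{l-1},i_l)\in E_{s_l}$ for all $l$. Its weight is $\prod_l A_{s_l}(i_{l-1},i_l)$.

Classical temporal Katz centrality [8] counts all walks, with an additional factor $t^k$. It equals $(I-tA_1)^{-1}\cdots(I-tA_N)^{-1}\mathbf 1$, where $\mathbf 1$ is the vector of ones.

Unless stated otherwise, costs are numbers of exact arithmetic operations. Let $\omega(\beta)$ be the exponent of multiplying an $n\times n^\beta$ matrix by an $n^\beta\times n$ matrix, and let $\omega=\omega(1)$. Permuting the three dimensions does not change the exponent, and matrix inversion costs $n^{\omega+o(1)}$ [5]. We use the bounds $\omega\le2.371552$ and $\omega(\beta)=2$ for $\beta\le0.3213$ [14].

### 2.2. Nonbacktracking walks and their generating function

**Definition 2.3 (Nonbacktracking Katz centrality).** A walk is *nonbacktracking* if $i_{l-1}\ne i_{l+1}$ for $0<l<k$. Let $P_0=I$. For $k\ge1$, let $P_k$ be the $N\times N$ block matrix whose block $(r,s)$ has as entry $(i,j)$ the total weight of the nonbacktracking walks of length $k$ from $i$ to $j$ with $s_1\ge r$ and $s_k=s$. Put
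$$\Psi(t)=\sum_{k\ge0}t^kP_k,\qquad Q(t)=\sum_{s=1}^N\Psi(t)_{1s}.$$
We call $Q(t)$ the *nonbacktracking communicability matrix*. The centrality vector is $Q(t)\mathbf 1$, the first block of $\Psi(t)\mathbf 1$.

The Hashimoto matrix $B_s$ is indexed by $E_s$. Its entry $((i,j),(j,k))$ is $A_s(j,k)$ if $k\ne i$, and its other entries are zero. Define
$$t_*=1/\max_s\rho(B_s)\in(0,\infty],$$
where empty frames are ignored. The next fact is essentially in [3, 11].

**Lemma 2.4.** *The radius of convergence of $\Psi$ is $t_*$.*

*Proof.* Let $w_s>0$ be the vector of edge weights in frame $s$. The nonbacktracking walks inside that frame have generating function $\phi_s(t)=\sum_{k\ge1}t^kw_s^TB_s^{k-1}\mathbf 1$. By Gelfand's formula, its radius is $1/\rho(B_s)$, so the radius of $\Psi$ is at most $t_*$. Conversely, a nonbacktracking walk splits into at most one such walk per frame. Hence each entry of $\Psi$ is dominated coefficientwise by $\prod_s(1+\phi_s)$. ∎

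The formula of [12], which we do not use, is
$$\Psi(t)=\big[I-Z+\mathrm{dd}^*(t\mathcal AZ)\big]^{-1},\qquad Z=t\mathcal A*(E-t^2\mathcal A^{*T}*\mathcal A)^{*-1}.\tag{2.1}$$
Here $\mathcal A$ is block upper triangular, with $\mathcal A_{rs}=A_s$ for $r\le s$. The product $*$ multiplies blocks entrywise and has identity $E$. The operations ${}^{*T}$ and $\mathrm{dd}^*$ take the transpose and the diagonal part of each block. The formula is stated for
$$0<t<t_0:=\Big(\max_{s,i,j}A_s(i,j)A_s(j,i)\Big)^{-1/2}.$$
By Lemma 2.4, one must also have $t<t_*$.

## 3. Efficient computation of nonbacktracking centralities

### 3.1. A recursion over the time frames

Fix $t\in\mathbb C$ with $|t|<t_*$ and a block vector $b=(b_1,\dots,b_N)\in\mathbb C^{Nn}$. Write $\Psi(t)b=(x_1,\dots,x_N)$. Let $Y_s(i,j)$ be the sum of
$$t^k\cdot\text{weight}\cdot b_{s_k}(i_k)$$
over the nonbacktracking walks with $i_0=i$, $i_1=j$ and $s_1\ge s$. These sums converge absolutely, and $Y_{N+1}=0$. When the frame $s$ is understood, we write $a=tA_s$.

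**Lemma 3.1 (Recurrence relation).** *For every $s,i,j$,*
$$x_s=b_s+Y_s\mathbf 1,\qquad Y_s(i,j)=Y_{s+1}(i,j)+a_{ij}\big(x_s(j)-Y_s(j,i)\big).\tag{3.1}$$
*As a linear system for $(x_s,Y_s)$, this is nonsingular.*

*Proof.* The first identity follows from the definitions. For the second, the walks with $s_1>s$ contribute $Y_{s+1}(i,j)$. A walk with $s_1=s$ either stops at $j$, or continues from $j$ in frames $\ge s$ to a node other than $i$. These walks contribute $a_{ij}\big(b_s(j)+\sum_{k\ne i}Y_s(j,k)\big)$, as required.

A solution $U$ of the homogeneous system satisfies $U_{ij}=a_{ij}\sum_{k\ne i}U_{jk}$. It vanishes outside $E_s$, and it vanishes entirely if $t=0$. For $t\ne0$, the numbers $h_{ij}=U_{ij}/a_{ij}$ on $E_s$ satisfy $h=tB_sh$. Since $|t|\rho(B_s)<1$, we get $h=0$. ∎

### 3.2. Nonbacktracking Katz centrality

Call a pair $\{i,j\}$, possibly with $i=j$, *singular* in frame $s$ if $a_{ij}a_{ji}=1$. Call $t$ *regular* if no frame has a singular pair. All but finitely many $t$ are regular. For regular $t$, define a linear map $\Gamma_s$ on $n\times n$ matrices and an $n\times n$ matrix $M_s$ by
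$$\Gamma_s(Y)_{ij}=\frac{Y_{ij}-a_{ij}Y_{ji}}{1-a_{ij}a_{ji}},\qquad (M_sx)_i=x_i-\sum_j\frac{a_{ij}x_j-a_{ij}a_{ji}x_i}{1-a_{ij}a_{ji}}.$$
The matrix $M_s$ is the one that appears in the static formula of [3, 11].

**Theorem 3.2.** *Let $t\in\mathbb C$ with $|t|<t_*$, and let $b\in\mathbb C^{Nn}$.*

1. *If $t$ is regular, every $M_s$ is invertible. Starting from $Y_{N+1}=0$, the blocks of $\Psi(t)b$ are given for $s=N,\dots,1$ by*
$$x_s=M_s^{-1}\big(b_s+\Gamma_s(Y_{s+1})\mathbf 1\big),\qquad Y_s=\Gamma_s\big(Y_{s+1}+tA_s\operatorname{diag}(x_s)\big).\tag{3.2}$$
2. *Whether or not $t$ is regular, $(Y_s,Y_s\mathbf 1)$ is obtained from $(Y_{s+1},Y_{s+1}\mathbf 1)$ by $O(m_s)$ operations and one nonsingular linear system. Its matrix depends only on $tA_s$, has $O(m_s)$ nonzero entries, and has order at most $2n_s$. The order is $n_s$ if $t$ is regular.*

*Proof.* 1. Let $\circ$ denote the entrywise product. The second equation in (3.1) reads
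$$Y_s+a\circ Y_s^T=Y_{s+1}+a\operatorname{diag}(x_s).$$
The inverse of $Y\mapsto Y+a\circ Y^T$ is $\Gamma_s$, which gives the formula for $Y_s$. By definition,
$$\Gamma_s(a\operatorname{diag}(x))\mathbf 1=(I-M_s)x.$$
Substituting in $x_s=b_s+Y_s\mathbf 1$ gives $M_sx_s=b_s+\Gamma_s(Y_{s+1})\mathbf 1$. The matrix $M_s$ is a Schur complement of the nonsingular system (3.1), so it is invertible.

2. Put $U=Y_s-Y_{s+1}$, which is supported on $E_s$. Then $u=U\mathbf 1$ is supported on the $n_s$ nodes incident to $E_s$. The numbers
$$g_{ij}=b_s(j)+(Y_{s+1}\mathbf 1)_j-Y_{s+1}(j,i),\qquad (i,j)\in E_s,$$
cost $O(m_s)$ operations. Setting $g_{ij}=0$ outside $E_s$, we can rewrite (3.1) as
$$U_{ij}+a_{ij}U_{ji}=a_{ij}(g_{ij}+u_j),\qquad u=U\mathbf 1.\tag{3.3}$$
For each nonsingular pair, eliminate its entries of $U$ using
$$U_{ij}=\frac{a_{ij}(g_{ij}+u_j)-a_{ij}a_{ji}(g_{ji}+u_i)}{1-a_{ij}a_{ji}}.$$
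For a singular pair with $i<j$, eliminate only $U_{ji}=a_{ji}(g_{ji}+u_i-U_{ij})$, and keep $U_{ij}$ with its equation. For a singular loop, keep $U_{ii}$ with its equation.

The remaining system is again a Schur complement, hence nonsingular. Its unknowns are $u$ and one number per singular pair. Forming it and recovering $U$ take $O(m_s)$ operations.

It remains to show that there are at most $n_s$ singular pairs. View them as the edges of an undirected graph with loops.

Suppose this graph has a cycle of length at least three. The products of the $a_{ij}$ along its two orientations multiply to $1$, so one of them has modulus at least $1$. Repeating that orientation gives infinitely many nonbacktracking walks with terms of modulus at least $1$. This contradicts $|t|<t_*$.

Suppose next that two loops lie in one component. Take the first loop, a shortest path to the second, the second loop, and the reversed path. This closed walk can be repeated without backtracking, and the product of its $a_{ij}$ has modulus $1$. We reach the same contradiction.

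Each component is therefore a tree with at most one loop, and the bound follows. ∎

**Corollary 3.3.** *For every $0<t<t_*$, nonbacktracking Katz centrality can be computed with one linear system of order at most $2n_s$ for each frame $s$ and $O(n+m)$ further operations. The total cost is $O(Nn^3)$ with Gaussian elimination and $Nn^{\omega+o(1)}$ with fast matrix multiplication. Working memory $O(n^2)$ suffices.*

*Proof.* Take $b=\mathbf 1$, update $Y$ in place, and return $\mathbf 1+Y_1\mathbf 1$. ∎

Up to constants, this is the cost of the classical formula of [8]. Any faster method would also accelerate the classical problem. Indeed, replace each edge $i\to j$ by the three edges $(i,k)\to(j,k+1)$, with $k\in\mathbb Z/3\mathbb Z$. No walk in the new network backtracks, and its centralities are the classical centralities of the original network.

For $b=\mathbf 1$, the step $(1,Y_{s+1})\mapsto(1,Y_s)$ extends to a linear map $T(A_s)$ on pairs $(\lambda,Y)$, which form a space of dimension $n^2+1$. With $L(\lambda,Y)=\lambda\mathbf 1+Y\mathbf 1$ and $v=(1,0)$, we obtain the product formula
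$$Q(t)\mathbf 1=L\,T(A_1)\cdots T(A_N)\,v.\tag{3.4}$$
Its dimension cannot be reduced.

**Proposition 3.4.** *Fix $n$ and $t>0$. Suppose that $Q(t)\mathbf 1=L'T'(A_1)\cdots T'(A_N)v'$ for all networks with $t<t_*$. Here $L'$ and $v'$ are fixed, and $T'$ is any function whose values are $d\times d$ matrices. Then $d\ge n^2+1$.*

*Proof.* Let $A$ and $A'$ range over the zero matrix and the matrices $e_ie_j^T$. For these frames $t_*=\infty$. Form the matrix with rows $(A,j)$ and columns $A'$ whose entry is the centrality of $j$ in $(A,A')$. Its rank is at most $d$, and by (3.4) its entries are $e_j^TLT(A)\,T(A')v$.

The vectors $T(A')v$ are $(1,0)$ and $(1,te_ie_j^T)$, so they span the whole space. For $A=0$, the functional $e_j^TLT(A)$ is $\xi_j=\lambda+(Y\mathbf 1)_j$. For $A=e_je_i^T$, equation (3.1) shows that it is $\xi_j+t(\xi_i-Y_{ij})$. These functionals determine every $Y_{ij}$, and then $\lambda$. The rank is thus $n^2+1$. ∎

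**Remark 3.5 ($f$-centralities).** Theorem 3.2 also gives a node-level expression for nonbacktracking $f$-centralities, which are not covered in [12]. Let $f(z)=\sum_kc_kz^k$ have radius of convergence $r$, and let $|t|/r<\varrho<t_*$. Termwise integration gives
$$\sum_kc_kt^kP_kb=\frac1{2\pi \mathrm i}\oint_{|z|=\varrho}f(t/z)\,\Psi(z)b\,\frac{dz}{z}.$$
The theorem evaluates $\Psi(z)b$ at every point of the contour.

If approximations suffice and the scores are polynomially bounded, the total cost is almost linear. We use the solver of [1, Theorem 2]. Let $K\ge0$ have order and number of nonzeros at most $d$, and let $\rho(K)<1$. Suppose $\kappa$ bounds both the $1$-norm and the $\infty$-norm of $(I-K)^{-1}$. Then $(I-K)y=c$ can be solved with residual at most $\eta\|c\|_2$ in expected time $d^{1+o(1)}\log^{O(1)}(\kappa/\eta)$, by running that solver until the residual is small enough.

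**Proposition 3.6.** *Let $0<t<t_*$ and $0<\varepsilon<1$, and suppose we are given a bound $\Delta\ge2$ on all the centralities. They can all be computed within a factor $e^{\pm\varepsilon}$ in expected time $O(n+N)+m^{1+o(1)}\log^{O(1)}(\Delta/\varepsilon)$.*

*Proof.* Take $b=\mathbf 1$. By (3.3), the numbers $h_{ij}=U_{ij}/a_{ij}$ solve $h=g+tB_sh$, where
$$g_{ij}=1+\sum_{k\ne i}Y_{s+1}(j,k)\in[1,\Delta].$$
Let $k_1,\dots,k_r$ be the out-neighbours of $j$ in frame $s$. Introduce prefix and suffix sums
$$p_{j,l}=p_{j,l-1}+a_{jk_l}h_{jk_l},\qquad p'_{j,l}=p'_{j,l+1}+a_{jk_l}h_{jk_l},\qquad p_{j,0}=p'_{j,r+1}=0.$$
Then $h_{ij}=g_{ij}+p_{j,l-1}+p'_{j,l+1}$ if $i=k_l$, and $h_{ij}=g_{ij}+p_{j,r}$ if $i$ is not an out-neighbour of $j$. This is a system $(I-K)y=(g,0,0)$ of order $3m_s$, where $K\ge0$ has at most $6m_s$ nonzeros.

To bound the inverse, replace the right-hand side by $\mathbf 1$. Eliminating $p$ and $p'$ gives $h=g'+tB_sh$ with $1\le g'_{ij}\le n_s+1$. Thus $\mathbf 1\le h\le(n_s+1)h^0$, where $h^0=(I-tB_s)^{-1}\mathbf 1$. Both $h^0_{ij}$ and $1+\sum_ka_{jk}h^0_{jk}$ count nonbacktracking walks from $j$, so they are at most $\Delta$. All entries of $y$ therefore lie in $[1,(n_s+1)\Delta]$. It follows that $\rho(K)<1$, and that $\kappa=3m_s(n_s+1)\Delta$ is admissible.

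For a given $g$ with entries in $[1,e\Delta]$, a tolerance $\eta=(\varepsilon/(m\Delta))^{O(1)}$ yields $h$ with additive error at most $\varepsilon/(2m)$. Since $h\ge\mathbf 1$, the result is correct within a factor $e^{\pm\varepsilon/m}$. The map $Y_{s+1}\mapsto Y_s$ is affine with nonnegative coefficients, so it does not amplify earlier relative errors. There are at most $m$ nonempty frames, which proves the claim. ∎

### 3.3. The communicability matrix

The matrix $Q(t)$ is the first block of $\Psi(t)b$ when every $b_s$ is the identity matrix. Applying Theorem 3.2 to each column costs $O(Nn^3)$. Fast multiplication does not help directly, because each step touches $n$ matrices $Y_s$ with $n^2$ entries each. We therefore process several frames at once.

**Theorem 3.7.** *Let $t$ be regular with $|t|<t_*$, let $b$ have $n$ columns, and fix $\beta\in[0,1]$. Then $\Psi(t)b$ can be computed in $N^2n^{\omega+o(1)}$ operations if $N\le n^\beta$, and otherwise in*
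$$N\,n^{\max\{\omega+\beta,\;1+\omega(\beta)-\beta\}+o(1)}$$
*operations. In particular, $Q(t)$ costs $O(Nn^{2.686})$. If $\omega=2$, it costs $Nn^{2+o(1)}\min\{N,\sqrt n\}$.*

*Proof.* Split the frames into batches of at most $\ell=\lceil n^\beta\rceil$, and process them from last to first. Consider a batch $p,\dots,q$, and put $\Gamma_{sr}=\Gamma_s\Gamma_{s+1}\cdots\Gamma_r$. Each of these maps has the form $Y\mapsto\Phi\circ Y+\Phi'\circ Y^T$. Composing two such maps costs $O(n^2)$, so all of them cost $O(\ell^2n^2)$.

For each column of $b$, unrolling (3.2) gives
$$Y_s=\Gamma_{sq}(Y_{q+1})+\sum_{r=s}^q\Gamma_{sr}\big(tA_r\operatorname{diag}(x_r)\big).\tag{3.5}$$
Entry $(i,j)$ of the $r$th summand has the form $\theta_{sr}(i,j)x_r(j)+\theta'_{sr}(i,j)x_r(i)$, with coefficients independent of the column. Put $K_{sr}=\theta_{sr}+\operatorname{diag}(\theta'_{sr}\mathbf 1)$, and note that $K_{ss}=I-M_s$. Taking row sums gives
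$$M_sx_s=b_s+\Gamma_{sq}(Y_{q+1})\mathbf 1+\sum_{r=s+1}^qK_{sr}x_r.\tag{3.6}$$
The batch is processed in three steps.

1. Compute $\Gamma_{sq}(Y_{q+1})\mathbf 1$ for all $s$ and all columns. For a fixed node $i$, its $i$th entry is a linear combination of the $2n$ numbers $Y_{q+1}(i,j)$ and $Y_{q+1}(j,i)$. This gives one product of an $\ell\times2n$ and a $2n\times n$ matrix for each $i$.
2. Solve (3.6) for $s=q,\dots,p$. This takes $O(\ell^2)$ products and inversions of $n\times n$ matrices.
3. Compute $Y_p$ for all columns from (3.5). The first term costs $O(n^3)$. The terms with $\theta$ require one product of an $n\times\ell$ and an $\ell\times n$ matrix for each $j$. Those with $\theta'$ require one such product for each $i$.

A batch thus costs $\ell^2n^{\omega+o(1)}+n^{1+\omega(\beta)+o(1)}$, and there are $O(N/\ell)$ batches when $N>n^\beta$. If $N\le n^\beta$, there is a single batch of $N$ frames, and steps 1 and 3 are unnecessary. The last two claims follow by taking $\beta=0.3142$ and $\beta=1/2$, respectively. ∎

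The term $\min\{N,\sqrt n\}$ appears to be inherent. A *tetrahedron* in a 3-uniform hypergraph is a set of four vertices all of whose triples are edges. The hyperclique hypothesis of [10], in the case we need, states that no randomized word-RAM algorithm detects a tetrahedron among $v$ vertices in time $O(v^{4-\delta})$, for any $\delta>0$.

**Theorem 3.8.** *Assume this hypothesis. Fix $\nu,\delta>0$, and let $N=\lceil n^\nu\rceil$ and $t=(6Nn^2)^{-5}$. No randomized word-RAM algorithm computes all entries of $Q(t)$ with additive error at most $t^6$ in time*
$$O\big(Nn^{2-\delta}\min\{N,\sqrt n\}\big).$$
*This holds even when every frame is acyclic and the weights are integers between $0$ and $6n$.*

The proof is in Appendix A.1. Theorems 3.7 and 3.8 use different cost models, but their exponents agree for every $\nu$ if $\omega=2$. For $N=\lceil\sqrt n\rceil$, the lower bound is $n^{3-o(1)}$, whereas the classical communicability matrix costs $O(n^{2.872})$ operations.

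### 3.4. Updates

The update formula of [12, Theorem 3.14] works with arrays of $\Theta(N^2n^2)$ entries. The dependence on $N$ can be removed entirely.

**Theorem 3.9.** *One can maintain $Q(t)$ and the centrality vector with $O(n^3)$ memory and $O(n^3)$ operations per appended frame, as long as $|t|<t_*$ for the extended network.*

*Proof.* For each node $c$, let $W_c(i,j)$ be the sum of $t^k\cdot\text{weight}$ over the nonbacktracking walks from $c$ whose last step is $j\to i$. Row $c$ of $Q(t)$ is $(e_c+W_c\mathbf 1)^T$.

Reversing walks shows that $W_c$ is the matrix $Y_1$ of the network $(A_N^T,\dots,A_1^T)$, with $b_s=e_c$ for all $s$. This network has the same $t_*$, by Lemma 2.4. Appending $A_{N+1}$ therefore amounts to one more step of Theorem 3.2, with frame $A_{N+1}^T$, for each $c$.

The $n$ systems have the same matrix, of order at most $2n$. Factor it once in $O(n^3)$ operations. Each $c$ then costs $O(n^2)$. ∎

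A *straight-line program* is a sequence of operations $+,-,\times,/$ applied to inputs, real constants and earlier results. It computes rational functions of its inputs. We allow the constants to depend arbitrarily on the old frames, so that all preprocessing is free.

**Theorem 3.10.** *Fix $t>0$ and $n\ge4$, and put $q=\lfloor(n-1)/3\rfloor$. Consider the loop-free directed networks with $N$ frames, positive off-diagonal weights and $t<t_*$. For Lebesgue-almost every such network, any straight-line program that computes the new centrality vector from the off-diagonal weights of an appended frame uses at least*
$$\tfrac12\,q^2\min\{N,q\}$$
*operations.*

The proof is in Appendix A.2. For $N\ge n$, an update thus costs $\Theta(n^3)$ in this model, with no unproved hypothesis. By contrast, the classical update $Q\mapsto Q(I-tA_{N+1})^{-1}$ costs only $n^{\omega+o(1)}$.

## 4. Examples and comparison of costs

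**Example 4.1.** Let both frames of a two-frame network consist of the undirected edge $\{1,2\}$, with weight $1$. Then $t_0=1$ and $t_*=\infty$. For $t\ne\pm1$, recursion (3.2) gives
$$Y_2(1,2)=Y_2(2,1)=t,\qquad \Gamma_1(Y_2)\mathbf 1=\frac{t}{1+t}\mathbf 1,\qquad M_1^{-1}\mathbf 1=(1+t)\mathbf 1.$$
Both centralities equal $1+2t$, whereas multiplying the static formulas gives $(1+t)^2$. At the singular value $t=1$, system (3.3) for the first frame gives $u=(1,1)$, and hence the correct value $3$.

**Example 4.2.** For a single unweighted complete graph on four nodes, $t_*=1/2$ and $t_0=1$. The series therefore diverges on part of the interval $(0,t_0)$.

The table compares the costs for dense networks, under the assumptions of the results cited. The middle column refers to direct evaluation of (2.1), which involves $n^2$ triangular inversions of order $N$ and a block back substitution.

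| Task | Formula (2.1) | This paper |
|---|---|---|
| Centrality vector | $O(N^3n^2+Nn^3)$ | $O(Nn^3)$ or $Nn^{\omega+o(1)}$ (Corollary 3.3) |
| Working memory for it | $\Theta(N^2n^2)$ | $O(n^2)$ (Corollary 3.3) |
| Communicability matrix | $O(N^3n^2+N^2n^3)$ | $O(Nn^{2.686})$ (Theorem 3.7) |
| Appending a frame | arrays of size $\Theta(N^2n^2)$ | $O(n^3)$ (Theorem 3.9) |

Fast multiplication reduces the operation counts in the middle column, but not below the $\Theta(N^2n^2)$ entries that must be formed. All these comparisons are theoretical. We report no timings and make no claim about floating-point stability.

## Appendix A. Lower bounds

### A.1. Proof of Theorem 3.8

We first count tetrahedra by walks of length five with signed weights, and then remove the signs. Assume $n$ is large, and put
$$q=\lfloor n/4\rfloor-1,\qquad \ell=\min\{\lfloor\sqrt q\rfloor,\lfloor N/11\rfloor\}.$$
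Let $\chi$ be the indicator function of the edges of a 3-uniform hypergraph. A *task* consists of vertex sets $I,J,S,S'$ of sizes $q,q,\ell,\ell$, padded with isolated vertices if necessary. Its value is
$$\sum_{i\in I,\,j\in J,\,\sigma\in S,\,\tau\in S'}\chi(\sigma,\tau,i)\,\chi(\sigma,i,j)\,\chi(\tau,i,j)\,\chi(\sigma,\tau,j).\tag{A.1}$$
This is positive exactly when some tetrahedron has one vertex in each set.

**The network.** We use four disjoint sets of nodes: $I^+=I\cup\{i_0\}$, $J^+=J\cup\{j_0\}$, and two copies $D,C$ of $S\times S'$. Different tasks reuse the same nodes, and there are at most $n$ nodes in total. Define the following frames, with unspecified entries equal to zero.

- $Z_\sigma$ has edges from $D$ to $I$, with $Z_\sigma((\sigma,\tau),i)=\chi(\sigma,\tau,i)$.
- $X_\tau$ has edges from $J$ to $C$, with $X_\tau(j,(\sigma,\tau))=\chi(\sigma,\tau,j)$.
- $F_\sigma$ has edges from $I$ to $J^+$, with $F_\sigma(i,j)=\chi(\sigma,i,j)$ for $j\in J$. Column $j_0$ is chosen to make every row sum zero.
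- $G_\tau$ has edges from $I^+$ to $J$, with $G_\tau(i,j)=\chi(\tau,i,j)$ for $i\in I$. Row $i_0$ is chosen to make every column sum zero.
- $H$ has all edges from $J^+$ to $I^+$, with weight $1$.

A task is encoded by the $9\ell+2$ frames
$$(Z_\sigma,F_\sigma,-Z_\sigma)_{\sigma\in S},\quad H,\quad(-X_\tau,G_\tau,X_\tau)_{\tau\in S'},\quad -H,\quad(Z_\sigma,-F_\sigma,-Z_\sigma)_{\sigma\in S}.$$
Concatenate up to $\lfloor N/(11\ell)\rfloor$ tasks, and pad with empty frames. For $d\in D$, let $d'$ be its copy in $C$. Let $p_k$ be the total signed weight of the nonbacktracking walks of length $k$ from $d$ to $d'$, summed over $d$. Only odd $k\ge3$ can occur.

We claim that $p_3=0$ and that $p_5$ is the sum of the values of the tasks. Three facts follow from the order of the frames.

1. The frames of type $Z$ before a frame $\pm F_\sigma$ sum to $Z_\sigma$. Those before a frame $G_\tau$ sum to zero.
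2. The frames of type $X$ after a frame $G_\tau$ sum to $X_\tau$. Those after a frame $\pm F_\sigma$ sum to zero.
3. The frames of type $H$ between any $\pm F_\sigma$ and any later $G_\tau$ sum to $H$.

The middle edge of a walk of length three has type $F$ or $G$. Facts 1 and 2 therefore give $p_3=0$.

A walk of length five has nodes $d,i,j,i',j',d'$. It is nonbacktracking exactly when $i'\ne i$ and $j'\ne j$. Sum over the frames of its first, third and fifth edges. By the three facts, the surviving terms use some $\pm F_\sigma$ for the second edge and a later $G_\tau$ for the fourth.

For a fixed $G_\tau$, the contributions of $F_\sigma$ and $-F_\sigma$ from each earlier task cancel. Only the frames $+F_\sigma$ of the same task remain. That task contributes
$$\sum_{d,\sigma,\tau}\ \sum_{i,j}Z_\sigma(d,i)F_\sigma(i,j)\sum_{i'\ne i,\ j'\ne j}G_\tau(i',j')X_\tau(j',d').$$
Since the columns of $G_\tau$ sum to zero, the innermost sum equals
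$$G_\tau(i,j)X_\tau(j,d')-\sum_{j'}G_\tau(i,j')X_\tau(j',d').$$
The second term is independent of $j$, so it disappears because the rows of $F_\sigma$ sum to zero. The first term contributes only when $i\ne i_0$, $j\ne j_0$ and $d=(\sigma,\tau)$. It gives exactly (A.1), proving the claim.

**Removing the signs.** Replace every negative weight $-w$ by $zw$, for $z\in\{1,\dots,6\}$. Each resulting network has acyclic frames and integer weights in $[0,6n]$. The counts become polynomials $p_k(z)$ of degree at most $k$, and the signed counts are $p_k(-1)$.

Put $\Lambda=6Nn^2$, so that $t=\Lambda^{-5}$. The walks of length $k$ from any node have total weight at most $\Lambda^k$. Consequently,
$$\sum_dQ(t)_{dd'}=t^3p_3(z)+t^5p_5(z)+R(z),\qquad 0\le R(z)\le2n(t\Lambda)^7=o(t^5).$$
The assumed algorithm gives the left-hand side with error at most $nt^6=o(t^5)$. Lagrange extrapolation from $z=1,\dots,6$ to $z=-1$ has constant coefficients. Since $p_3(-1)=0$, it yields $t^5(p_5(-1)+o(1))$. Rounding recovers the sum of the task values.

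**Running time.** Given a hypergraph on $v$ vertices, take $n=\lceil v^{1/(1+\nu)}\rceil$. Partition four copies of its vertex set into parts of sizes at most $q,q,\ell,\ell$. This gives $\Theta(v^4/(n^2\ell^2))$ tasks, which fit in $O(v^4/(n^2\ell N))$ networks.

Each network is built in time $O(Nn^2)$ and processed by six calls costing $O(Nn^{2-\delta}\ell)$. Logarithmically many repetitions control the failure probability. The total time is
$$O\big(v^4(n^{-\delta}+\ell^{-1})\log v\big)=O(v^{4-\delta'})$$
for some $\delta'>0$. This contradicts the hypothesis. ∎

### A.2. Proof of Theorem 3.10

Index $B_s$ by all ordered pairs of distinct nodes, allowing zero weights. Equations (3.1), over all frames, form a linear system with determinant $\prod_s\det(I-tB_s)$. The same applies to the reversed network. Hence the centralities and the numbers $W_c(i,j)$ from Theorem 3.9 are rational functions of the weights, with coefficients in $\mathbb Q(t)$. Their denominators can be chosen to equal $1$ whenever all frames are acyclic.

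Suppose a program uses $L$ operations. Its outputs are neither constants nor inputs, so it involves at most $2L$ constants. They generate a field $\mathbb K$ of transcendence degree at most $2L$ over $\mathbb Q(t)$.

Let $z_{ij}$ be the weights of the new frame. The outputs belong to $\mathbb K(z)$ and are regular at $z=0$, so their Taylor coefficients belong to $\mathbb K$. In the centrality of $c$, the coefficient of the linear term $z_{ij}$ counts the old walks from $c$ to $i$ that can be extended to $j$. It equals
$$t\big(Q(t)_{ci}-W_c(i,j)\big),$$
where $Q$ and $W_c$ refer to the old network.

Put $p=\min\{N,q\}$. Choose disjoint node sets $C=\{1,\dots,p\}$, $I$ and $J$, with $|I|=|J|=q$, and one further node $j_0$. Subtracting coefficients shows that $\mathbb K$ contains the $pq^2$ numbers
$$\zeta_{cij}=W_c(i,j)-W_c(i,j_0),\qquad c\in C,\ i\in I,\ j\in J.$$

As functions of the old weights, these are algebraically independent over $\mathbb Q(t)$. To see this, set $A_c(c,j)=1$ for $c\in C$ and $j\in J$. Leave $A_s(j,i)$ indeterminate for $s\le p$, $j\in J$ and $i\in I$, and set every other weight to zero. All frames are acyclic, so the specialization is defined. It gives
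$$\zeta_{cij}=t^2\sum_{s=c}^pA_s(j,i).$$
These are linearly independent linear forms in the indeterminates. They satisfy no nonzero polynomial relation, and hence neither do the original functions.

Since $\mathbb Q(t)$ is countable, almost every vector of old weights has coordinates algebraically independent over it. At such a vector, the values $\zeta_{cij}$ are also algebraically independent. Therefore $2L\ge pq^2$. ∎
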